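# Multi-Complementary and Unlabeled Learning with Unknown Annotators: Identification Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-complementary and unlabeled learning recovers the classification risk, for any loss and model, from samples tagged with $c$ of the $K$ classes to which they do not belong. It assumes that the tags are drawn uniformly. We study annotators who never exclude the true class but whose bias is unknown, and we use no ordinary labels, class priors or anchor points.

Let the bias depend on one of $q$ hidden subclasses of each class, with linearly independent densities. We show that complementary and unlabeled data determine the risk for almost every annotator if $q(K-1)\le\binom{K-1}{c-1}$. This threshold is exact when the densities have bounded ratios. In particular, two labels per sample generically overcome an unknown class-dependent bias, while one label does not.

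We then consider well-conditioned class-dependent annotators, roughly balanced classes, bounded losses, and models of log-size $d\ge K^2$ that contain a balanced classifier with a well-conditioned confusion matrix. For $c\le K/2$, the minimax excess risk from $n$ annotated and $n_u$ unlabeled samples is, up to constants,
$$\min\Big\{1,\ \sqrt{\tfrac{K^2d}{cn}}+\sqrt{\tfrac{K^5}{c(c-1)n}}+\sqrt{\tfrac{K}{n_u}}\Big\}.$$

Finally, consider conditionally independent annotators with full support, each leaving at least two candidate classes. They determine the class posterior under every instance-dependent bias if and only if they supply at least $K$ complementary labels in total.

## 1 Introduction

Exact labels are expensive, and many learning frameworks replace them with cheaper information. In *complementary-label learning*, an annotator names a class that a sample does not belong to [2, 3]. Cao, Liu and Xu [1] and Feng et al. [4] allowed several complementary labels per sample, and [1] added unlabeled samples. The resulting *multi-complementary and unlabeled learning* (MCUL) estimator is unbiased for every loss and model.

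That guarantee requires every set of wrong labels of a given size to be equally likely. Human annotators have no reason to comply, since a cat is easier to tell from a truck than from a dog. Existing remedies restrict the form of the bias, or need anchor points (samples whose class is certain), or need a related separation between the classes [5–9].

This paper shows that the two ingredients of MCUL can replace those requirements. Every set containing the label $k$ selects a mixture of the classes other than $k$. With one label per sample there is only one such set. With two labels there are $K-1$ of them, and their mixtures generically span the densities of all the other classes. Intersecting these spans isolates each class, and decomposing the unlabeled density along the intersections returns $p(x,y)$.

Throughout, $K\ge4$ and the true class is never excluded. Our contributions are the following.

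- **A risk rewrite without the uniform assumption.** For linearly independent subclass densities, we give a closed-form rewrite under a rank condition on the annotator. We find the exact number of hidden subclasses that can be tolerated generically when the densities have bounded ratios (Theorems 1 and 2).
- **The price of not knowing the annotator.** For class-dependent bias, under the balance and conditioning assumptions of Section 4, we determine the minimax excess risk simultaneously in $K,c,d,n,n_u$, for $c\le K/2$ and $d\ge K^2$ (Theorems 3 and 4). If the annotator's conditioning is replaced by bounded bias alone, the sample size can be exponential in $K-c$ (Theorem 5).
- **A threshold valid for every annotator.** Suppose that conditionally independent, class-dependent annotators with full support each give at most $K-2$ labels, and $c_+$ labels in total. Suppose also that any $r$ class densities are linearly independent. Then identification is guaranteed exactly when $2c_++r\ge2K$ (Theorem 6). For arbitrary instance-dependent bias the threshold is $c_+\ge K$ (Corollary 7).

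Section 2 reviews earlier work. Section 3 presents the framework, Section 4 gives the error bounds, and Section 5 treats several annotators. Section 6 concludes. Proofs are in the appendix.

## 2 Review of Complementary-Label Learning

### 2.1 Ordinary Classification Problem

Let $p(x,y)$ be a density on $\mathcal X\times[K]$, where $[K]=\{1,\dots,K\}$. Given a loss $\ell$ and a model $\mathcal G$ of functions $g:\mathcal X\to\mathbb R^K$, the goal is to minimize
$$R(g)=\mathbb E_{p(x,y)}[\ell(g(x),y)].$$
The *excess risk* of $\hat g$ is $R(\hat g)-\inf_{g\in\mathcal G}R(g)$.

### 2.2 Uniform Annotators

Let $\bar Y$ be the set of complementary labels of a sample. If $\bar Y$ is uniform over the $c$-subsets of $[K]\setminus\{y\}$, then by [1, Lemma 1],
$$R(g)=\mathbb E\Big[\sum_{k=1}^K\Big(1-\frac{K-1}{c}\mathbb 1\{k\in\bar Y\}\Big)\ell(g(x),k)\Big].\tag{1}$$
MCUL uses unlabeled samples to estimate part of the label-free sum in (1). The formula is linear in the indicators $\mathbb 1\{k\in\bar Y\}$, so it makes no use of which labels occur together.

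### 2.3 Non-Uniform Annotators

A known annotation matrix of full rank can be inverted [10]. For an unknown one, Yu et al. [5] use anchor points. Wang et al. [6] assume that the probability of excluding a wrong label does not depend on the true class, and they estimate class priors under irreducibility. Wu et al. [9] assume that the probability of a candidate set does not depend on which candidate is true. Liu and Dietterich [8] allow unknown annotators in the realizable case.

The closest work is by Katz-Samuels, Blanchard and Scott [7]. They recover the class densities from partial labels with unknown mixing weights, assuming *joint irreducibility*: every distribution in the linear span of the class densities is a convex combination of them. This fails when the densities have bounded ratios. Our results cover that case, at the cost of stronger conditions on the observed sets.

With several noisy labels per sample, identification usually rests on Kruskal's theorem [13, 14]. It gives results for three full-rank annotators [15] and for generic partial labelers [17]. Without rank conditions, $2K-1$ i.i.d. noisy labels are needed [16].

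We use two older ideas. Prescribed zeros together with a rank condition fix the rotation in factor analysis [11], and intersections of spans identify atoms in dictionary learning [12].

## 3 Proposed Framework

***Notations and Settings.*** Complementary sets $S$ have sizes in a nonempty set $\mathcal C\subseteq\{1,\dots,K-2\}$. Each class consists of $q$ hidden *types*. Type $i$ has class $y(i)$, density $f_i$ and prior $\pi_i$. We assume
$$p(x,y)=\sum_{i:\,y(i)=y}\pi_if_i(x),\qquad \bar p(x,S)=\sum_iT_{S,i}f_i(x),\tag{2}$$
where $T\ge0$ has total mass one and $T_{S,i}=0$ whenever $y(i)\in S$. We observe $n$ i.i.d. pairs $(x,\bar Y)$ from $\bar p$ and, independently, $n_u$ i.i.d. samples from $p(x)=\sum_yp(x,y)$. All of $f_i$, $\pi$ and $T$ are unknown.

For $q=1$, (2) describes an arbitrary class-dependent annotator. For $q>1$, the bias also depends on $x$ through its type. The column sums $\bar\pi_i=\sum_ST_{S,i}$ may differ from $\pi_i$, so the annotator may skip some types more often than others. If $\bar\pi=\pi$, the annotated features can serve as unlabeled data.

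We write $e_k$ for a standard basis vector, $\mathbf 1_S$ for an indicator vector, and $\|\cdot\|$ for the Euclidean or operator norm.

### 3.1 Risk Rewrite with an Unknown Annotator

**Definition 1.** Let $T^{(k)}$ be the submatrix of $T$ with rows $S\ni k$ and columns $i$ such that $y(i)\ne k$. The annotator is *separating* if every $T^{(k)}$ has full column rank.

Fix a bounded map $\varphi:\mathcal X\to\mathbb R^{Kq}$ whose type means $\int\varphi f_i$ are linearly independent. Such a map exists whenever the $f_i$ are linearly independent.

On a Euclidean space, the coordinates $\exp(-\|x-v_j\|^2)$ with independent Gaussian centers $v_j$ work almost surely. Indeed, Gaussian convolution is injective and produces analytic functions, so the relevant determinant is a nonzero analytic function of the centers.

Let $M$ have columns $M_S=\int\varphi(x)\bar p(x,S)\,dx$, and let $u=\int\varphi(x)p(x)\,dx$. Let $P_k$ be the orthogonal projector onto $\{M_S:S\ni k\}^\perp$. These quantities depend only on the observable distributions.

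**Theorem 1.** *Suppose the $f_i$ are linearly independent and the annotator is separating.*

*(a) Every representation (2) with $q$ types per class that yields the same $\bar p$ and $p(x)$ yields the same $p(x,y)$.*

*(b) Let $w_y=M^+\big(\sum_kP_k\big)^{-1}P_y\,u$, where $M^+$ is the pseudoinverse. For every $\ell$ and $g$ whose losses are integrable under each $f_i$,*
$$R(g)=\mathbb E_{\bar p}\Big[\sum_{y=1}^Kw_y(\bar Y)\,\ell(g(x),y)\Big].\tag{3}$$

*(c) The weights $w_y$ can be estimated with error $O_p(n^{-1/2}+n_u^{-1/2})$.*

The weights depend on neither the loss nor the model. Hence the plug-in version of (3) is within $O_p(n^{-1/2}+n_u^{-1/2})$ of an unbiased risk estimator, uniformly over all $g$ and all losses in $[0,1]$.

### 3.2 The Number of Complementary Labels

**Theorem 2.** *Let $N_{\mathcal C}=\sum_{c\in\mathcal C}\binom{K-1}{c-1}$.*

*(a) If $q(K-1)\le N_{\mathcal C}$, then Lebesgue-almost every $T$ is separating.*

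*(b) Suppose $q(K-1)>N_{\mathcal C}$, and $f_i\ge\kappa f_j$ for all $i,j$ and some $\kappa>0$. Then for almost every $(\pi,T)$, another representation with $q$ types yields the same $\bar p$ and $p(x)$ but a different $p(x,y)$. For $q=1$ and $\mathcal C=\{1\}$, this holds whenever $\pi$ and all permitted entries of $T$ are positive.*

**Remark 1.** For $K=10$, sets of size $1,2,3,5$ tolerate $0,1,4,14$ types per class, respectively. Part (b) includes a single-label annotator who is exactly uniform but is not known to be. Thus no number of independent single-label samples can replace samples with two labels.

### 3.3 An Estimator from Pairs of Labels

Formula (3) can involve exponentially many sets. For $q=1$ and a single size $c\ge2$, we give an estimator that uses only pairs of labels.

Let $\psi=\mathbf 1_{\bar Y}$, and let $\psi_{-k}$ omit coordinate $k$. Let $h:\mathcal X\to[K]$ be a preliminary classifier. Its confusion matrix $(A_h)_{jy}=\Pr(h(x)=j\mid y)$ is unknown, and its outputs need not match the class names.

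1. On half of the annotated sample, compute the averages $\hat M$ of $e_{h(x)}\psi^\top$ and $\hat M_k$ of $\mathbb 1\{k\in\bar Y\}\,e_{h(x)}\psi_{-k}^\top$. Compute the average $\hat u$ of $e_{h(x)}$ on the unlabeled sample.
2. Let row $k$ of $\hat B$ be any nonzero left null vector of the $K\times(K-1)$ matrix $\hat M_k$. Put
$$\hat W=\operatorname{diag}(\hat B\hat u)\,(\hat B\hat M)^{-\top},\tag{4}$$
or $\hat W=0$ if the inverse does not exist.
3. On the other half, let $\hat g\in\mathcal G$ minimize the average of $\sum_k(\hat W\psi)_k\,\ell(g(x),k)$.

Steps 1 and 2 take polynomial time. For a uniform annotator with $\bar\pi=\pi>0$ and invertible $A_h$, the population version of (4) gives exactly the weights in (1).

## 4 Estimation Error Bounds

In this section $q=1$, all sets have size $c$, and losses take values in $[0,1]$. Probabilities involving $\bar Y$ refer to the annotated population. Define
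$$Q(y,j)=\Pr(j\in\bar Y\mid y),\qquad Q_k(y,j)=\Pr(j,k\in\bar Y\mid y)\quad(y,j\ne k).$$

**Definition 2.** Fix $\rho\ge3$. A problem is *$\rho$-regular* if, for all $y$ and $k$:

- **(C1)** $\pi_y\le\rho/K$ and $\bar\pi_y\ge1/(\rho K)$.
- **(C2)** $Q(y,k)\le\rho c/K$ and $\operatorname{Cov}(\psi\mid y)\preceq(\rho c/K)I$.
- **(C3)** $\sigma_{\min}(Q)\ge c/(\rho K)$ and $\sigma_{\min}(Q_k)\ge c(c-1)/(\rho K^2)$.

A classifier $h$ is a *$\rho$-pilot* if $\|A_h^{-1}\|\le\rho$ and $\Pr_{\bar p}(h(x)=j)\le\rho/K$ for all $j$.

The uniform annotator satisfies (C2) and (C3) with $\rho=3$. For fixed $K$ and $c\ge2$, the determinants of $Q$ and $Q_k$ are therefore nonzero polynomials in the annotation probabilities. So almost every annotator satisfies both conditions for some finite $\rho$.

Below, $\lesssim$ and $\asymp$ hide constants that depend only on $\rho$. Put
$$\varepsilon_0=\sqrt{\frac{K^5}{c(c-1)n}}+\sqrt{\frac K{n_u}},$$
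with $\varepsilon_0=\infty$ for $c=1$.

**Theorem 3.** *Let $c\ge2$, let the problem be $\rho$-regular, and let $h$ be a $\rho$-pilot. The expected excess risk of the estimator in Section 3.3 satisfies the following bounds.*

*(a) If $\ln|\mathcal G|\le d$, it is $\lesssim\sqrt{K^2d/(cn)}+\varepsilon_0$.*

*(b) If $\mathcal G=\mathcal G_0^K$ and each $\ell(\cdot,y)$ is $L_\ell$-Lipschitz, it is $\lesssim K^{5/2}c^{-1/2}L_\ell\,\mathfrak R(\mathcal G_0)+\varepsilon_0$. Here $\mathfrak R$ is the expected Rademacher complexity on the sample of Step 3.*

The main theorem removes the need to know a pilot and shows that each term is necessary. For a feature space, a loss and a model, consider all $\rho$-regular problems in which $\arg\max_kg_k$ is a $\rho$-pilot for some unknown $g\in\mathcal G$. Take the minimax expected excess risk over these problems, allowing the learner to know $\rho$ and to output any function. Let $\mathcal E^*$ be the supremum of this value over feature spaces, losses and models with $\ln|\mathcal G|\le d$.

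**Theorem 4 (Minimax rate).** *For $1\le c\le K/2$, $d\ge K^2$ and all $n,n_u\ge1$,*
$$\mathcal E^*\asymp\min\Big\{1,\ \sqrt{\frac{K^2d}{cn}}+\sqrt{\frac{K^5}{c(c-1)n}}+\sqrt{\frac K{n_u}}\Big\}.$$

**Remark 2.** The first term is needed even when the annotator is known to be uniform. The second is the price of unknown bias, and it is governed by the number of *pairs* of labels per sample. The third is the price of unknown selection, and only unlabeled data reduce it. For $c\ge2$ and $d\ge K^3/(c-1)$, the first term dominates the second, so unknown bias costs only a constant factor.

Conditioning cannot be replaced by bounded bias without a large cost. Write $t=1/\binom{K-1}{c}$, and say that the bias is *bounded* if $t/\rho\le\Pr(\bar Y=S\mid y)\le\rho t$ for all $c$-sets $S\not\ni y$.

**Theorem 5.** *Assume (C1), bounded bias and a given $\rho$-pilot. Let $s=K-c$.*

*(a) If $c\ge K/2$ and $\ln|\mathcal G|\le d$ with $d\ge1$, some learner has expected excess risk $\lesssim(K2^s)^{C}\big(\sqrt{d/n}+1/\sqrt{n_u}\big)$, where $C$ is an absolute constant.*

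*(b) For even $K$, there are a known annotator, a loss and a two-element model for which every learner has worst-case expected excess risk at least $1/8$ when $n\le e^{s/8}/4$, for any $n_u$.*

## 5 Integration of Several Annotators

Crowdsourcing is a main motivation in [1]. Suppose $m\ge1$ annotators label every sample, and annotator $j$ gives $c_j\in\{1,\dots,K-2\}$ labels:
$$\bar p(x,S_1,\dots,S_m)=\sum_yp(x,y)\prod_{j=1}^mT_j(S_j\mid y).\tag{5}$$
Each $T_j(\cdot\mid y)$ is an unknown probability vector with *full support*, meaning that it is positive exactly on the $c_j$-sets that avoid $y$. Let $c_+=\sum_jc_j$. For $r\in[K]$, call $p$ *$r$-independent* if any $r$ of the functions $p(\cdot,y)$ are linearly independent.

**Theorem 6.** *(a) If $2c_++r\ge2K$ and $p$ is $r$-independent, then every representation (5) of the same $\bar p$ has the same $p(x,y)$.*

*(b) If $2c_++r<2K$, then for every $\varepsilon>0$ two $r$-independent representations have the same $\bar p$, with $\Pr(y=1)\ge1-\varepsilon$ in one and $\Pr(y=2)\ge1-\varepsilon$ in the other.*

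**Corollary 7.** *Let each $T_j$ in (5) also depend arbitrarily on $x$, keeping full support. Then $\bar p$ determines $p(x,y)$ for all distributions and all annotators if and only if $c_+\ge K$.*

**Remark 3.** Two independent annotators who each exclude half of the classes thus overcome any instance-dependent bias with full support.

Lemma 11 below implies that any $\min\{2c_j+1,K\}$ columns of $T_j$ are independent. When all $c_j<K/2$ and (5) has at least three factors, our inequality coincides with the Kruskal-type condition of [14], which already gives uniqueness up to permutation and scaling. Theorem 6 also covers two factors and larger sets, and it shows that the inequality is sharp for complementary labels.

## 6 Conclusion

Complementary labels that occur together carry information about the annotator that a single label lacks. Under the stated conditions, this information and unlabeled data replace the uniform assumption for arbitrary losses and models. We found exact identification thresholds and, for well-conditioned class-dependent annotators, the minimax cost of unknown bias.

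We have not determined the sharp finite-sample dependence on $q$, and Corollary 7 concerns identification only. Annotators who sometimes exclude the true class are outside the present analysis.

## Appendix

Standard concentration, symmetrization and VC inequalities are used as in [22].

### A. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $U_y=\operatorname{span}\{f_i:y(i)=y\}$ and $V_k=\operatorname{span}\{\bar p(\cdot,S):S\ni k\}$. Since $T^{(k)}$ has full column rank,
$$V_k=\bigoplus_{y\ne k}U_y,\qquad U_y=\bigcap_{k\ne y}V_k,\qquad\bigcap_kV_k=\{0\}.$$
In particular, the functions $\bar p(\cdot,S)$ span $U=\bigoplus_yU_y$, which has dimension $Kq$.

(a) The $Kq$ densities of any other representation must span $U$, so they are independent. Their class spaces satisfy $V_k\subseteq\bigoplus_{y\ne k}U_y'$, with equality by dimension. Intersecting gives $U'_y=U_y$. In both representations, $p(\cdot,y)$ is the component of $p(\cdot)$ in $U_y$.

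(b) The map $\Phi f=\int\varphi f$ is an isomorphism from $U$ onto $\mathbb R^{Kq}$, and $\ker P_k=\Phi V_k$. Put $u_y=\Phi p(\cdot,y)$. Then $P_ku_y=0$ for $k\ne y$, so
$$\Big(\sum_kP_k\Big)u_y=P_yu_y=P_yu.$$
The matrix $\sum_kP_k$ is positive definite because the kernels intersect trivially. Since $M$ has full row rank, $Mw_y=u_y$. Injectivity of $\Phi$ on $U$ now gives $\sum_Sw_y(S)\bar p(x,S)=p(x,y)$. Multiplying by $\ell(g(x),y)$, integrating and summing over $y$ gives (3).

(c) The matrix $P_k$ is the spectral projector for the $q$ smallest eigenvalues of $\sum_{S\ni k}M_SM_S^\top$. These eigenvalues are zero and the others are positive. With this definition, $w_y$ is a smooth function of $(M,u)$ near the true value. Substituting sample averages proves the claim. ∎

**Proof of Theorem 2.** (a) The matrix $T^{(k)}$ has $N_{\mathcal C}$ rows and $q(K-1)$ columns. Join row $S$ to column $i$ if $y(i)\notin S$, and let each row divide a unit mass equally among its neighbors. By symmetry, each column receives $N_{\mathcal C}/(q(K-1))\ge1$.

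Thus any set of columns has at least as many neighbors as members. Hall's theorem gives a matching that covers the columns, so some maximal minor is a nonzero homogeneous polynomial in the permitted entries. Its zero set is null.

(b) We may assume that $\pi$ and all permitted entries of $T$ are positive. The matrix $T^{(1)}$ has a null vector $v\ne0$, which we extend by zeros on class 1. Pick a type $i_0$ of class 1 and define
$$f_i'=f_i-\epsilon v_if_{i_0},\qquad T'=T+\epsilon(Tv)e_{i_0}^\top,\qquad\pi'=\pi+\epsilon(\pi^\top v)e_{i_0}.$$
Substitution shows that $\bar p$ and $p(x)$ are unchanged. Since $(Tv)_S=0$ for $S\ni1$, the required zeros are preserved. For small $\epsilon>0$ everything is nonnegative, and we normalize each $f_i'$ by moving its mass into $T'$ and $\pi'$.

The function $p(x,1)$ changes by $\epsilon(\pi^\top v)f_{i_0}(x)$. For each $T$, this is nonzero for almost every $\pi$. If $q=1$, then $p(x,y)$ changes by $-\epsilon\pi_yv_yf_1(x)$ for $y\ne1$, and this is nonzero for some $y$. ∎

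### B. Proof of Theorem 3

Sample splitting affects only constants, so we let each part have $n$ samples. The excess risk is at most one. We may therefore assume that $\varepsilon_0$ is below a small constant depending on $\rho$, which implies $n\ge K^2$.

Put $B=A_h^{-1}$ and $N=\operatorname{diag}(\bar\pi)Q$. Then $\mathbb E\hat M=A_hN$ and $\|N^{-1}\|\le\rho^2K^2/c$.

For any weights $w(\bar Y)\in\mathbb R^K$, let $\Theta_{ky}=\bar\pi_y\mathbb E[w_k\mid y]$. Since $x$ and $\bar Y$ are independent given $y$,
$$\Big|\mathbb E_{\bar p}\sum_kw_k\,\ell(g(x),k)-R(g)\Big|\le\|\Theta-\operatorname{diag}\pi\|_{1,1},\tag{6}$$
where $\|\cdot\|_{1,1}$ sums the absolute entries. For $w=\hat W\psi$ we have $\Theta=\hat WN^\top$.

**Lemma 8.** *There are a random variable $\beta\ge0$ with $\mathbb E\beta\lesssim\varepsilon_0$ and an event of probability $1-O(\varepsilon_0)$ on which $\|\hat WN^\top-\operatorname{diag}\pi\|_{1,1}\lesssim\beta$. On the same event, for all $l\in[-1,1]^K$, all $y$ and a fresh $\psi$,*
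$$|l^\top\hat W\psi|\lesssim K^{3/2}/\sqrt c,\qquad\mathbb E[(l^\top\hat W\psi)^2\mid y]\lesssim K^2/c.$$

**Proof.** *Step 1: the pair matrices.* Let $a=Be_{h(x)}$. Then $\mathbb E[a\mid y]=e_y$, $\|a\|\le\rho$ and $\mathbb E_{\bar p}[aa^\top]\preceq(\rho^3/K)I$.

Put $Z_k=\mathbb 1\{k\in\bar Y\}\,a\psi_{-k}^\top$. Row $k$ of $\mathbb EZ_k$ is zero. The other rows form $\operatorname{diag}(\bar\pi_{-k})Q_k$, whose smallest singular value is at least $\lambda=c(c-1)/(\rho^2K^3)$.

Let $E_k=B\hat M_k-\mathbb EZ_k$, let $\xi_k$ be its row $k$, and let $V=c(c-1)/K$. Note that $V/(n\lambda^2)\lesssim\varepsilon_0^2$. By (C2), $\Pr(k\in\bar Y\mid x,y)\le\rho c/K$. Also $\|\psi_{-k}\|^2=c-1$ when $k\in\bar Y$. Hence
$$\|Z_k\|_F^2\lesssim c,\qquad\mathbb E\|Z_k\|_F^2\lesssim V,\qquad\sum_k\mathbb E\|\xi_k\|^2\lesssim\frac Vn\sum_k\mathbb Ea_k^2\lesssim\frac Vn.$$
For a matrix $U$ with $\|U\|_F=1$, the same facts give
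$$\mathbb E\langle U,Z_k\rangle^2\lesssim V\,\mathbb E\|U^\top a\|^2\lesssim V/K.$$
So the covariance operator $\Sigma_k$ of $Z_k$ has trace $\lesssim V$ and norm $\lesssim V/K$.

Expand $\|E_k\|_F^2$ as a double sum over samples. The diagonal and off-diagonal terms are uncorrelated, so
$$\operatorname{Var}\|E_k\|_F^2\le\frac{\mathbb E\|Z_k-\mathbb EZ_k\|_F^4}{n^3}+\frac{2\operatorname{tr}\Sigma_k^2}{n^2}\lesssim\frac{cV}{n^3}+\frac{V^2}{Kn^2}\lesssim\frac{V^2}{Kn^2}.$$
The mean of $\|E_k\|_F^2$ is $O(V/n)\le\lambda^2/8$. Chebyshev's inequality and a union bound give $\max_k\|E_k\|_F\le\lambda/2$ with probability $1-O(\varepsilon_0^4)$.

*Step 2: the null vectors.* On this event, the rows of $B\hat M_k$ other than row $k$ form a square matrix with smallest singular value at least $\lambda/2$. The left null space of $B\hat M_k$ is therefore spanned by a row vector $e_k^\top+\Delta_k$ with $\Delta_{kk}=0$ and $\|\Delta_k\|\le2\|\xi_k\|/\lambda$.

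Rescaling the rows of $\hat B$ leaves (4) unchanged. We may thus take $\hat B=(I+\Delta)B$, where $\Delta$ has rows $\Delta_k$.

*Step 3: the weights.* Put $\Gamma=B\hat MN^{-1}-I$ and $\zeta=B\hat u-\pi$. These are centered averages, with $\mathbb E\|\Gamma\|_F^2\lesssim K^4/(cn)$ and $\mathbb E\|\zeta\|^2\lesssim1/n_u$. Define
$$\beta=\frac2\lambda\Big(\sum_k\|\xi_k\|^2\Big)^{1/2}+\|\Gamma\|_F+\sqrt K\|\zeta\|.$$
Then $\mathbb E\beta^2\lesssim\varepsilon_0^2$. Intersect the event of Step 1 with $\{\beta\le1/8\}$.

With $\Xi=(I+\Delta)(I+\Gamma)$ and $\hat\pi=(I+\Delta)(\pi+\zeta)$, we have
$$\hat W=\operatorname{diag}(\hat\pi)\,\Xi^{-\top}N^{-\top},\qquad\|\Xi^{-1}\|\le2,\qquad\|\Xi^{-1}-I\|_F\le4\beta.$$
Since $\|\pi\|^2\le\rho/K$, we also have $\|\hat\pi-\pi\|\lesssim\beta/\sqrt K$ and $\|\hat\pi\|\lesssim1/\sqrt K$. Cauchy–Schwarz gives
$$\|\hat WN^\top-\operatorname{diag}\pi\|_{1,1}\le\sqrt K\|\hat\pi-\pi\|+\sqrt K\|\hat\pi\|\,\|\Xi^{-1}-I\|_F\lesssim\beta.$$

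Finally, let $b=\hat W^\top l$. Then $\|Nb\|\lesssim K^{-1/2}$ and $\|b\|\lesssim K^{3/2}/c$. The uniform bound follows from $\|\psi\|=\sqrt c$. For every $b$, condition (C2) gives
$$\mathbb E[(b^\top\psi)^2\mid y]\le\frac{\rho c}K\|b\|^2+\frac{(Nb)_y^2}{\bar\pi_y^2}.\tag{7}$$
For our $b$, the right side is $\lesssim K^2/c+K\lesssim K^2/c$. ∎

**Proof of Theorem 3.** Condition on the data of Step 1, within the event of Lemma 8. Let $\hat R$ be the objective of Step 3 and $\tilde R$ its expectation. By (6) and the definition of $\hat g$, the conditional expected excess risk is at most
$$O(\beta)+\mathbb E\sup_g(\tilde R-\hat R)(g).$$
The complementary event contributes $O(\varepsilon_0)$.

For (a), put $\eta=\sqrt{K^2d/(cn)}$, which we may assume is at most one. Bernstein's maximal inequality bounds the expected supremum by a constant times
$$\eta+\frac{K^{3/2}d}{\sqrt c\,n}=\eta+\eta^2\sqrt{c/K}\le2\eta.$$

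For (b), we use the vector contraction inequality [18]. For $L$-Lipschitz functions $F_i$ and independent Rademacher signs, it states that
$$\mathbb E\sup_g\sum_i\sigma_iF_i(g(x_i))\le\sqrt2L\,\mathbb E\sup_g\sum_{i,k}\sigma_{ik}g_k(x_i).$$
By Lemma 8, the weighted loss has Lipschitz constant at most $L_\ell\|\hat W\psi\|_1\lesssim L_\ell K^{3/2}/\sqrt c$. Symmetrization and summation over the $K$ coordinates finish the proof. ∎

### C. Proof of Theorem 4

#### C.1 Upper bound

The bound is trivial for $c=1$. For $c\ge2$, it follows from Theorem 3(a) once we select a pilot on a separate part of the sample. We may assume that $\eta=\sqrt{K^2d/(cn)}$ is small. The selection uses the median-of-means method [19].

**Lemma 9.** *One can select a $24\rho^3$-pilot with probability $1-O(\eta)$.*

**Proof.** There are at most $e^d$ classifiers $h=\arg\max_kg_k$, and one of them, $h^*$, is a $\rho$-pilot. Keep those whose empirical output frequencies are all at most $2\rho/K$.

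Call $h$ *balanced* if its true output probabilities are at most $4\rho/K$. By Chernoff's bound, except with probability $2Ke^{d-n/K}\lesssim\eta$, the classifier $h^*$ is kept and every kept classifier is balanced. For balanced $h$, the matrix $A_h$ has column sums $1$ and row sums at most $4\rho^2$, so $\|A_h\|\le2\rho$.

Take a balanced $h$, a unit vector $\alpha$ and any $b\in\mathbb R^K$. The variable $\alpha_{h(x)}\,b^\top\psi$ has mean $\alpha^\top A_hNb$. By (7), its second moment is at most
$$\frac{4\rho}K\cdot\frac{\rho c}K\|b\|^2+\sum_y\frac{(Nb)_y^2}{\bar\pi_y}\lesssim\frac{K^2}c\|Nb\|^2.$$

Let $\tau=1/(24\rho^3)$. Split the sample into $L\asymp d/\eta^2$ blocks, each of size a sufficiently large constant times $K^2/c$. By Chebyshev's inequality, a block average is within $\tau\|Nb\|$ of its mean with probability at least $7/8$.

This event says that the block average of $e_{h(x)}\psi^\top$ lies in a slab of $\mathbb R^{K\times K}$. Slabs have VC dimension $O(K^2)=O(d)$. Apply the VC inequality and a union bound over $h$. Except with probability $\exp(O(d)-\Omega(L))\lesssim\eta$, more than half of the blocks are accurate, simultaneously for all balanced $h$ and all $\alpha,b$.

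Let $\nu_h(b)$ be the supremum over unit $\alpha$ of the median block average. Then
$$\big|\nu_h(b)-\|A_hNb\|\big|\le\tau\|Nb\|.$$
Select any kept $\hat h$ such that $\nu_h(b)\le6\rho^2\nu_{\hat h}(b)$ for all kept $h$ and all $b$. The classifier $h^*$ qualifies, because $\nu_h(b)\le3\rho\|Nb\|$ and $\nu_{h^*}(b)\ge\|Nb\|/(2\rho)$. Comparing any qualifying $\hat h$ with $h^*$ gives
$$\|A_{\hat h}Nb\|\ge\Big(\frac1{12\rho^3}-\tau\Big)\|Nb\|=\frac{\|Nb\|}{24\rho^3}.$$
Since $N$ is invertible, the claim follows. ∎

#### C.2 Lower bound

We use a standard information form of Assouad's argument.

**Lemma 10.** *Let $P_\sigma$, $\sigma\in\{\pm1\}^J$, be laws of the data with $\mathrm{KL}(P_\sigma\|P_0)\le J/8$ for some $P_0$. For uniform $\sigma$ and any estimator $\hat\sigma\in[-1,1]^J$, we have $\mathbb E\sum_j(1-\sigma_j\hat\sigma_j)\ge J/2$.*

**Proof.** Let $I_j$ be the mutual information between $\sigma_j$ and the data. Independence of the signs gives $\sum_jI_j\le I(\sigma;\text{data})\le J/8$. Pinsker's inequality gives $\mathbb E\sigma_j\hat\sigma_j\le\sqrt{2I_j}$. Now apply Cauchy–Schwarz. ∎

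*The loss.* Let $k_0=\lfloor K/2\rfloor$, and pair the classes as $\{2b-1,2b\}$ for $b\le k_0$. For $v\in\mathbb R^K$, let $\chi_b(v)$ be $v_{2b-1}-v_{2b}$ clipped to $[-1,1]$. Put
$$\ell(v,2b-1)=\frac{1-\chi_b(v)}2,\qquad\ell(v,2b)=\frac{1+\chi_b(v)}2.$$
An unpaired class has zero loss. On a finite feature space, define the gap of a *cell* $(x,b)$ as $\gamma_{x,b}=p(x,2b-1)-p(x,2b)$. The excess of $g$ over the Bayes risk is
$$\frac12\sum_{x,b}|\gamma_{x,b}|\big(1-\operatorname{sign}(\gamma_{x,b})\chi_b(g(x))\big).\tag{8}$$

In each family below, the coordinates $\sigma_j$ control disjoint groups of cells of equal size. In a controlled cell, $\operatorname{sign}\gamma_{x,b}$ is $\sigma_j$ times a known sign, and $|\gamma_{x,b}|\ge\gamma_0$. Averaging the sign-corrected values of $\chi_b$ within each group defines an estimator $\hat\sigma$. If the divergence condition of Lemma 10 holds, (8) gives
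$$\text{worst-case expected excess risk}\ \ge\ \tfrac14\gamma_0\cdot\#\{\text{controlled cells}\}.\tag{9}$$

*The reference problem.* Let $x=(z,i)\in[K]\times[H]$ and $A_0=\frac12I+\frac1{2K}\mathbf 1\mathbf 1^\top$. Take $f_y(z,i)=(A_0)_{zy}/H$, with uniform $\pi$, $\bar\pi$ and annotator. Write $D=[K]\setminus S$. The annotated law is $t(A_0\mathbf 1_D)_z/(KH)$, and $(A_0\mathbf 1_D)_z\ge1/4$ because $c\le K/2$.

If $A_0\mathbf 1_D$ is replaced by $A_0\mathbf 1_D+v_{i,S}$, the chi-square bound on the divergence of one sample gives
$$\mathrm{KL}\le\frac{4t}{KH}\sum_{i,S}\|v_{i,S}\|^2\le\frac8K\,\mathbb E\|v_{i,S}\|^2,\tag{10}$$
where $i$ and the $c$-set $S$ are uniform.

In each family, the model consists of one Bayes rule for each $\sigma$ and the function $x\mapsto e_z$. We will have $J\le d/4$, so $\ln|\mathcal G|\le d$.

*The perturbation.* For $\delta\le1/(8K)$ and signs $\sigma_{ab}$ with $a\ne b$ in $[k_0]$, let $F$ be the $K\times K$ matrix with blocks
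$$\delta\sigma_{ab}\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$$
and zeros elsewhere. Its diagonal, row sums and column sums vanish, and $\|F\|\le K\delta\le1/8$.

A sum of $j$ draws without replacement from a zero-sum list bounded by $\delta$ has second moment at most $j\delta^2$. Let $\Pi_S$ be the coordinate projection onto $S$. Applying this fact to each row of $F$ gives
$$\mathbb E\|F\mathbf 1_S\|^2\le Kc\delta^2,\qquad\mathbb E\|\Pi_SF\mathbf 1_S\|^2\le c(c-1)\delta^2.\tag{11}$$
For the second bound, condition on $k\in S$ and use $F_{kk}=0$.

*Family 1: the model term.* Let $H=\lfloor d/K^2\rfloor$, and take matrices $F^{(1)},\dots,F^{(H)}$ with separate signs, so that $J=Hk_0(k_0-1)\asymp d$. Put $f_y(z,i)=(A_0-F^{(i)}/2)_{zy}/H$ and keep the uniform annotator.

The feature marginal is unchanged. The confusion matrix of $h(x)=z$ is within $1/16$ of $A_0$ in norm, so $h$ is a $3$-pilot. By (10) and (11), the total divergence is at most $2nc\delta^2$. Lemma 10 therefore applies with $\delta\asymp\min\{1/K,\sqrt{d/(cn)}\}$.

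Each sign controls two cells, with $\gamma_0=\delta/(KH)$. Thus (9) gives a lower bound of order
$$K\delta\asymp\min\{1,\sqrt{K^2d/(cn)}\}.$$

*Family 2: the annotator term.* Let $H=1$ and $J=k_0(k_0-1)$. Put $f_y(z)=A_{zy}$, where
$$A=A_0(I+F)^{-1},\qquad\Pr(\bar Y=S\mid y)=t\Big(1-\sum_{j\in S}F_{yj}\Big)\mathbb 1\{y\notin S\}.$$
The annotation probabilities sum to one because $\sum_{j\ne y}F_{yj}=0$. They are within a factor $1\pm1/16$ of the uniform ones.

The Neumann series gives $A-A_0=\frac12(-F+F')$, where every entry of $F'$ is at most $\delta/7$ in absolute value. So $A$ is positive and doubly stochastic, and $\|A^{-1}\|\le9/4$. Hence the unlabeled law is unchanged, and $h(x)=z$ is a $3$-pilot.

We next check regularity. Under the uniform annotator, $\Pr(k\in\bar Y\mid y)\le c/(K-1)$ and $\operatorname{Var}(b^\top\psi\mid y)\le c\|b\|^2/(K-1)$. A likelihood ratio of at most $17/16$ increases each quantity by at most that factor, which gives (C2). For distinct $y,j,k$, direct averaging gives
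$$Q(y,j)=\frac c{K-1}\Big(1-\frac{K-1-c}{K-2}F_{yj}\Big),$$
$$Q_k(y,j)=\frac{c(c-1)}{(K-1)(K-2)}\Big(1-\frac{K-1-c}{K-3}(F_{yj}+F_{yk})\Big).$$
The diagonals vanish. Apart from its prefactor, each matrix is within $1/4$ in Frobenius norm of $\mathbf 1\mathbf 1^\top-I$, whose smallest singular value is one. This gives (C3), where the condition on $Q_k$ needs checking only for $c\ge2$.

Since $F\mathbf 1_D=-F\mathbf 1_S$, the vector $(\Pr(\bar Y=S\mid y))_y$ equals
$$t\big[(I+F)\mathbf 1_D+\Pi_SF\mathbf 1_S\big].$$
After multiplication by $A$, the first summand gives the reference law. The perturbation in (10) is therefore
$$v_S=A_0(I+F)^{-1}\Pi_SF\mathbf 1_S.$$
By (10) and (11), the total divergence is at most $11nc(c-1)\delta^2/K$, which is zero when $c=1$. Lemma 10 applies with $\delta\asymp\min\{1/K,\sqrt{K^3/(c(c-1)n)}\}$.

Each sign controls two cells, with $\gamma_0=6\delta/(7K)$. Thus (9) gives a lower bound of order
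$$K\delta\asymp\min\{1,\sqrt{K^5/(c(c-1)n)}\}.$$

*Family 3: the unlabeled term.* Let $H=1$ and $J=k_0$, and keep the reference annotated law. Put $\pi_{2b-1}=(1+\epsilon\sigma_b)/K$ and $\pi_{2b}=(1-\epsilon\sigma_b)/K$, with $\epsilon\le1/2$.

The total divergence is at most $n_u\epsilon^2/4$, so we may take $\epsilon\asymp\min\{1,\sqrt{K/n_u}\}$. The sign $\sigma_b$ controls the $K-2$ cells $(z,b)$ with $z$ outside pair $b$, with $\gamma_0=\epsilon/K^2$. Thus (9) gives a lower bound of order $\epsilon$.

All three families satisfy (C1). Taking the largest of the three bounds proves Theorem 4. ∎

### D. Proof of Theorem 5

(a) Let $D=[K]\setminus\bar Y$. For $\Lambda\subseteq[K]$, put $\Psi_\Lambda(y)=\bar\pi_y\Pr(D\subseteq\Lambda\mid y)$, which vanishes for $y\notin\Lambda$. If $|\Lambda|\ge\lfloor K/2\rfloor$ and $y\in\Lambda$, then
$$\Psi_\Lambda(y)\ge\frac1{\rho^2K}\binom{\lfloor K/2\rfloor-1}{s-1}\Big/\binom{K-1}{s-1}\ge\frac{(4e)^{-s}}{\rho^2K}=:\gamma_1.$$
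Put $\gamma=\gamma_1^2/3$. We claim that for $|\Omega|\ge K-1$ and $v$ supported on $\Omega$,
$$\mu:=\max_{\Lambda\subseteq\Omega}|v^\top\Psi_\Lambda|\ge\gamma\|v\|_1.\tag{12}$$
After a sign change, $\Lambda=\{y\in\Omega:v_y\ge0\}$ has at least $\lfloor K/2\rfloor$ elements. Testing this set gives $\|v_+\|_1\le\mu/\gamma_1$. Testing $\Omega$ gives $\gamma_1\|v_-\|_1\le\mu+\|v_+\|_1$. Together these prove (12).

Let $A=A_h$. On half of the annotated data, estimate all vectors $A\Psi_\Lambda=\mathbb E[e_{h(x)}\mathbb 1\{D\subseteq\Lambda\}]$. Estimate $A\pi$ on the unlabeled data. By Hoeffding's inequality, the largest Euclidean error $\eta$ satisfies $\mathbb E\eta\lesssim K(n^{-1/2}+n_u^{-1/2})$.

Choose parameters, marked by primes, that minimize the largest misfit to these estimates. The minimum is taken subject to (C1), bounded bias, and $A'$ being column-stochastic with $\|A'^{-1}\|\le\rho$. With $V=A'^{-1}A$, we get
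$$\|V\Psi_\Lambda-\Psi'_\Lambda\|\le2\rho\eta,\qquad\|V\pi-\pi'\|\le2\rho\eta.$$

Apply (12) with $\Omega=[K]\setminus\{k\}$ to the off-diagonal part of row $k$ of $V$. Its $\ell_1$ norm is at most $2\rho\eta/\gamma$. The columns of $V$ sum to one, so $\|V-I\|_{1,1}\lesssim K\eta/\gamma$. The same bound follows for $\|\Psi_\Lambda-\Psi'_\Lambda\|_1$ and $\|\pi-\pi'\|_1$.

Now apply (12) to $\Psi'$ with $\Omega=[K]$. By duality, the convex hull of the vectors $\pm\Psi'_\Lambda$ contains $[-\gamma,\gamma]^K$. So $\pi'_ke_k=\sum_\Lambda\alpha_{k,\Lambda}\Psi'_\Lambda$ for some coefficients with $\sum_\Lambda|\alpha_{k,\Lambda}|\le1/\gamma$.

Minimize the weighted empirical risk on the other half, with $w_k=\sum_\Lambda\alpha_{k,\Lambda}\mathbb 1\{D\subseteq\Lambda\}$. By (6), the bias is $\lesssim K^2\eta/\gamma^2$. By Hoeffding's inequality, the expected uniform deviation is $\lesssim(K/\gamma)\sqrt{d/n}$. This proves (a).

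(b) Split the classes into two halves, marked by $v_y=\pm1$, and take uniform $\pi=\bar\pi$. Call an $s$-set $D$ *mixed* if it has at least $s/4$ elements in each half. For $y\in D$, let
$$\Pr(D\mid y)=\begin{cases}\dfrac{ts}{2\,|\{k\in D:v_k=v_y\}|}&D\text{ mixed},\\[2mm] t&\text{otherwise.}\end{cases}$$
These values lie in $[2t/3,2t]$. For every $D$ they sum to $ts$ over $y\in D$. By symmetry between the classes, each $\Pr(\cdot\mid y)$ therefore sums to one, and $D$ is marginally uniform.

For $\sigma=\pm1$, let $x=(y,0)$ with probability $1/2$. Otherwise let $x=(z,\sigma v_y)$, with $z$ uniform on $[K]$. The first coordinate is a pilot with confusion matrix $A_0$. Let the loss indicate that the predicted class lies in the wrong half, and let the model consist of one zero-risk rule for each $\sigma$. For any classifier, the two risks sum to at least $1/2$.

The two unlabeled laws coincide. The annotated laws coincide on mixed sets, because each half contributes $ts/2$. By Hoeffding's inequality for sampling without replacement, the other sets have probability at most $2e^{-s/8}$.

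The total variation distance between the two data laws is thus at most $2ne^{-s/8}\le1/2$. Hence one of the two expected risks is at least $1/8$. ∎

### E. Proofs of Theorem 6 and Corollary 7

**Lemma 11.** *Let $|\Omega|=2s-1$. For each $s$-subset $D\subseteq\Omega$, let $a_D\in\mathbb R^\Omega$ be positive on $D$ and zero elsewhere. Then the vectors $a_D$ span $\mathbb R^\Omega$.*

**Proof.** Let $v$ be orthogonal to all of them. After a sign change, $v$ is nonnegative on some $s$-set $D$, and hence zero on $D$. For $y\notin D$, test the set consisting of $y$ and $s-1$ elements of $D$. This gives $v_y=0$. ∎

**Lemma 12.** *Fix $y$, full-support annotators $T_j,T_j'$, and $\alpha,\alpha'\ge0$. Suppose*
$$\alpha\prod_jT_j(S_j\mid y)=\alpha'\prod_jT'_j(S_j\mid y)$$
*for all tuples avoiding $y$ whose union has size at least $L=\min\{c_+-1,K-1\}$. Then $\alpha=\alpha'$.*

**Proof.** Such tuples exist, so $\alpha$ and $\alpha'$ vanish together. Assume both are positive.

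Fix $j$ and two $c_j$-sets $S,S'$ that avoid $y$ and differ by one exchange. Choose the other sets greedily so that their union with $S\cap S'$ has size $L$. Dividing the two resulting equations shows that $T_j/T'_j$ takes the same value at $S$ and $S'$.

Exchanges connect all $c_j$-sets avoiding $y$, so this ratio is constant. Both vectors sum to one, so $T_j(\cdot\mid y)=T'_j(\cdot\mid y)$ for every $j$. Hence $\alpha=\alpha'$. ∎

**Proof of Theorem 6(a).** First let $c_+\ge K$. For a tuple with union $[K]\setminus\{y\}$, only class $y$ contributes to (5). Lemma 12, applied at almost every $x$, gives $p(x,y)=p'(x,y)$.

Now let $s=K-c_+\ge1$, so that $r\ge2s$. For each $s$-set $D$, fix a tuple of disjoint sets with union $[K]\setminus D$. In either representation, its observed density is a combination of the densities of the classes in $D$, with positive coefficients. Lemma 11 gives
$$\operatorname{span}\{p(\cdot,k):k\in\Omega\}=\operatorname{span}\{p'(\cdot,k):k\in\Omega\}\qquad\text{whenever }|\Omega|=2s-1.$$
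Take a $2s$-set $\Omega_0\ni y$, and intersect these spans over $\Omega=\Omega_0\setminus\{k\}$ for $k\in\Omega_0\setminus\{y\}$. By $r$-independence, the intersection is the line through $p(\cdot,y)$. Hence $p'(\cdot,y)=\alpha_yp(\cdot,y)$ for some $\alpha_y\ge0$.

A tuple whose union has size at least $c_+-1$ leaves at most $s+1\le r$ classes. We may therefore compare coefficients in (5), which gives
$$\prod_jT_j(S_j\mid y)=\alpha_y\prod_jT'_j(S_j\mid y)$$
for all such tuples avoiding $y$. Lemma 12 gives $\alpha_y=1$. ∎

**Proof of Theorem 6(b).** We combine the products of quadratics familiar from cyclic polytopes [21] with an interpolation identity. Vandermonde constructions of this kind also show that Kruskal's inequality is sharp [20].

Choose nodes $0<a_1<b_1<\dots<a_K<b_K<1$, and put
$$\lambda_k(\theta)=(\theta-a_k)(\theta-b_k),\qquad P=\prod_k\lambda_k,\qquad Z_j=\sum_{|S|=c_j}\prod_{k\in S}\lambda_k.$$
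At $\theta\in\{a_y,b_y\}$ we have $\lambda_y=0$ and $\lambda_k>0$ for $k\ne y$. Thus
$$T_j^\theta(S)=\frac{\prod_{k\in S}\lambda_k(\theta)}{Z_j(\theta)}$$
is a full-support annotation law for class $y$.

Let $f_\theta$ be the binomial law with $r-1$ trials and success probability $\theta$. Any $r$ of these laws at distinct nodes are linearly independent. Put $\omega(\theta)=\prod_jZ_j(\theta)/|P'(\theta)|$.

By Lagrange interpolation, $\sum_\theta G(\theta)/P'(\theta)=0$ for every polynomial $G$ of degree at most $2K-2$, where the sum runs over the $2K$ nodes. Apply this to
$$G(\theta)=f_\theta(x)\prod_j\prod_{k\in S_j}\lambda_k(\theta),$$
whose degree is at most $r-1+2c_+\le2K-2$. Since $P'(a_y)<0<P'(b_y)$, we obtain
$$\sum_y\omega(a_y)f_{a_y}(x)\prod_jT_j^{a_y}(S_j)=\sum_y\omega(b_y)f_{b_y}(x)\prod_jT_j^{b_y}(S_j).$$
Dividing by the common total mass gives two representations of one law. Their class priors are proportional to $\omega(a_y)$ and to $\omega(b_y)$.

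Now let $a_2\downarrow b_1$ with the other nodes fixed. At $a_2$ and $b_1$, the derivative $P'$ tends to zero. Each $Z_j$ stays bounded away from zero there, because some $c_j$-set avoids both 1 and 2. So $\omega(a_2)$ and $\omega(b_1)$ diverge, while all other weights stay bounded. The two priors tend to $e_2$ and $e_1$. ∎

**Proof of Corollary 7.** For $c_+\ge K$, the first paragraph of the proof of Theorem 6(a) works separately at each $x$, so it permits dependence on $x$. For $c_+<K$, apply Theorem 6(b) with $r=1$. ∎
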